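# When marginal normality forces joint normality in randomized block $2^K$ factorial experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint inference in randomized block factorial experiments rests on a vector central limit theorem, because normal margins do not in general give a normal vector. We ask whether randomization can produce this gap. For fixed $K\ge2$, we show that if the unadjusted estimators of just two factorial effects are each asymptotically normal, then all $2^K-1$ estimators are jointly asymptotically normal. The only assumption is that the treatments on which the two contrasts agree receive a share of every block bounded away from zero and one. If $K$ grows, two conditional effects still suffice, but all $2^K-1$ margins together do not.

The implication has a finite-sample form. Suppose that the two margins are within $\delta$ of normality in quadratic Wasserstein distance, and that each block has bounded size or at least $1/\delta$ units. Then every contrast with bounded weights and non-negligible variance is within Kolmogorov distance $O[\{\log(1/\delta)\}^{-1/2}]$ of normality. This order is attained by designs with large blocks and some propensity scores near zero. With propensity scores bounded away from zero, no power of $\delta$ is a valid bound. For arbitrary block sizes we prove an iterated-logarithm bound. For sample means of vector outcomes, we identify exactly the designs in which marginal normality always implies joint normality.

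## 1 Introduction

Factorial experiments and blocking go back to Fisher (1935) and Yates (1937). A $2^K$ experiment estimates $2^K-1$ effects at once, so its analysis needs a joint reference distribution. In randomization-based inference the potential outcomes are fixed, and that distribution comes from a finite population central limit theorem (CLT).

Bickel and Freedman (1984) and Liu and Yang (2020) obtained scalar CLTs under stratification, and Li and Ding (2017) obtained a vector CLT under complete randomization. Liu, Ren and Yang (2024), henceforth LRY, proved a vector CLT for arbitrary numbers and sizes of blocks and used it to study covariate adjustment. Later, Tuvaandorj (2024) gave a Lindeberg condition for stratified permutation statistics, and Tian, Yang and Ding (2025) gave Berry–Esseen bounds. All these results deduce normality from conditions on the outcomes.

LRY (Section 3.1) motivate their theorem by observing that normality of each blocked sample mean does not give joint normality. This is true of general random vectors. We ask whether a randomized block experiment can exhibit the gap, and how large the gap can be.

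Several related converses are known. Hájek (1961) proved that a Lindeberg condition is necessary for one unblocked, product-form statistic with negligible scores; see also Robinson (1972) and Kolchin and Chistyakov (1973). Marginal normality implies joint normality for sums of independent negligible vectors, by the Lindeberg–Feller theorem, and on Wiener chaos (Peccati and Tudor, 2005). Without negligibility, the tool for independent sums is the decomposition theorem of Cramér (1936); see Zolotarev (1967). Sapogov (1951) proved a logarithmic stability bound for that theorem, and Maloshevskii (1968) showed that it is sharp. In our problem the units are dependent, no unit or block is assumed negligible, and the conclusion concerns effects that do not appear in the hypothesis.

The first contribution of this paper is a Berry–Esseen-type bound for all contrasts whose only input about the outcomes is the normal approximation error of two scalar estimators. We know of no earlier bound of this kind for randomized experiments. It shows that two factorial effects decide the joint CLT, and that the maximal-deviation condition of LRY is necessary under their other conditions when $K\ge2$. A companion bound settles the question for blocked sample means.

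The second contribution is a matching lower bound for large blocks. We use unequal propensity scores to construct experiments in which every factorial effect estimator is exponentially closer to normality than the joint distribution is.

Section 2 sets out the framework. Section 3 states the upper bounds, and Section 4 applies them to covariate adjustment. Section 5 gives counterexamples and lower bounds, and Section 6 discusses what remains open. Proofs are in the Supplementary Material that follows.

## 2 Framework and notation

### 2.1 Potential outcomes and factorial effects

There are $n$ units in $M$ blocks and $Q\ge2$ treatments. Block $m$ has $n_{[m]}$ units, of which $n_{[m]q}\ge1$ receive treatment $q$. The assignment $(Z_1,\dots,Z_n)$ is uniform within blocks and independent across blocks. Write $\pi_{[m]}=n_{[m]}/n$, and let $e_{[m]q}=n_{[m]q}/n_{[m]}$ be the propensity score.

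The fixed potential outcomes $Y_i(q)$ have block means $\bar Y_{[m]}(q)$, block variances $S^2_{[m]Y(q)}$ with divisor $n_{[m]}-1$, and overall means $\bar Y(q)$. The blocked sample mean is
$$\hat Y(q)=\sum_m\frac{\pi_{[m]}}{n_{[m]q}}\sum_{i\in[m]:\,Z_i=q}Y_i(q).$$

In a factorial experiment, $Q=2^K$ with $K\ge2$. The $F=Q-1$ generating vectors $g_f\in\{-1,1\}^Q$ are orthogonal to one another and to the constant vector. The effect $\tau_f=2^{-(K-1)}\sum_qg_{f,q}\bar Y(q)$ is estimated by $\hat\tau_f=2^{-(K-1)}\sum_qg_{f,q}\hat Y(q)$. All these estimators share the Neyman variance bound
$$v_n=\frac{4^{-(K-1)}}{n}\sum_m\pi_{[m]}\sum_q\frac{S^2_{[m]Y(q)}}{e_{[m]q}}.$$

Fix a scale $\sigma>0$ with $\sigma^2\ge v_n$. Unless stated otherwise, $\sigma^2=v_n$. For weights $b\in[-1,1]^Q$, define
$$W_b=\frac{2^{-(K-1)}}{\sigma}\sum_qb_q\{\hat Y(q)-\bar Y(q)\}=\sum_ib_{Z_i}x_{iZ_i},\qquad x_{iq}=\frac{Y_i(q)-\bar Y_{[m]}(q)}{2^{K-1}n\sigma e_{[m]q}}\quad(i\in[m]).\tag{1}$$
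Thus $W_{g_f}=(\hat\tau_f-\tau_f)/\sigma$.

### 2.2 Distances from normality

For a centered random variable $U$, let $s(U)$ be its standard deviation. Let $w(U)$ and $d(U)$ be its quadratic Wasserstein distance and its Kolmogorov distance from $N\{0,s(U)^2\}$.

A sequence with bounded variances is *asymptotically normal* if it converges in distribution to $N(0,s^2)$ along every subsequence on which its variance tends to a limit $s^2\ge0$. This is equivalent to $w(U)\to0$, and also to $s(U)^3d(U)\to0$. A vector is *jointly asymptotically normal* if every fixed linear combination is asymptotically normal. This is the sense of LRY's CLT.

**Condition A.** Each block is either *small*, with $n_{[m]}\le N_0$, or otherwise *large*, with $n_{[m]}\ge N_1$. Here $N_0\ge1$ and $2\le N_1\le\infty$.

For $0<\delta<1$, put
$$\rho=\frac{N_0^2}{\sqrt{\log(1/\delta)}}+\frac1{\sqrt{\log N_1}}.\tag{2}$$
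If $N_0$ is bounded and $N_1\ge1/\delta$, then $\rho$ has order $\{\log(1/\delta)\}^{-1/2}$. For small $\delta$, every design satisfies Condition A with $N_0=N_1=\{\log(1/\delta)\}^{1/8}$, and then
$$\rho\le C\{\log\log(1/\delta)\}^{-1/2}.\tag{3}$$

## 3 Joint asymptotic normality

### 3.1 Blocked sample means

Consider vector potential outcomes $R_i(q)\in\mathbb R^L$. Let $U_1,\dots,U_{LQ}$ be the coordinates of their blocked sample means, each centered and scaled to variance one. A constant coordinate is set to zero.

**Theorem 1.** *Suppose that Condition A holds and $w(U_k)\le\delta$ for all $k$. Suppose also that either*

*(a) $n_{[m]q}\ge N_1$ for every $q$ in every large block, or*

*(b) $L=1$ and $e_{[m]q}\le1-\epsilon$ for all $m,q$, where $\epsilon>0$.*

*Then every $U=\sum_kt_kU_k$ with $\max_k|t_k|\le1$ satisfies $s(U)^3d(U)\le C\rho$. The constant depends only on $LQ$ and, in case (b), on $\epsilon$.*

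**Corollary 1.** *Fix $Q\ge2$, $L\ge2$ and a sequence of designs. The following are equivalent.*

*(i) For every choice of potential outcomes, asymptotic normality of each $U_k$ implies joint asymptotic normality.*

*(ii) There is no subsequence along which some block size $n_{[m]}$ tends to infinity while one of its counts $n_{[m]q}$ stays bounded.*

Condition 1 of LRY keeps the propensity scores away from zero, which implies (ii). The gap between marginal and joint normality therefore never occurs in their designs, whatever the outcomes are.

### 3.2 Factorial effect estimators

For factorial effects, far fewer margins are needed. Fix two effects $f\ne f'$.

**Condition B.** For some $\epsilon>0$ and every block $m$,
$$\epsilon\le\sum_{q:\,g_{f,q}=g_{f',q}}e_{[m]q}\le1-\epsilon.$$

Balanced designs satisfy Condition B with $\epsilon=1/2$ for every $K$. Individual propensity scores may be arbitrarily small.

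We call the contrasts $g_\pm=(g_f\pm g_{f'})/2$ the *conditional effects* of the pair. For example, if $f$ is the main effect of factor 1 and $f'$ is its interaction with factor 2, they are proportional to the effects of factor 1 at the two levels of factor 2.

**Theorem 2.** *Suppose that Conditions A and B hold, and that either*

*(a) $w(W_{g_+})\le\delta$ and $w(W_{g_-})\le\delta$, or*

*(b) $w(W_{g_f})\le\delta$, $w(W_{g_{f'}})\le\delta$, and $\max_qe_{[m]q}\ge\epsilon$ for every $m$.*

*Then, for a constant $C$ depending only on $\epsilon$,*
$$\sup_{b\in[-1,1]^Q}s(W_b)^3\,d(W_b)\le C\rho.\tag{4}$$
*If in addition $e_{[m]q}\ge\epsilon$ for all $m,q$, then*
$$\sum_i\sum_q|x_{iq}|^3\le C\rho.\tag{5}$$

The last requirement in (b) is automatic when $\epsilon\le2^{-K}$. Case (a) is uniform in $K$ and covers unreplicated designs.

Tian, Yang and Ding (2025, Corollary 5) proved that
$$s(W_b)^3d(W_b)\le C\sum_iE|b_{Z_i}x_{iZ_i}|^3\tag{6}$$
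with an absolute constant. Inequality (4) replaces the third moments in (6) by the errors of two margins. Inequality (5) runs in the opposite direction to (6).

**Corollary 2.** *Consider a sequence of experiments satisfying Condition B with fixed $\epsilon$, with arbitrary block sizes and potential outcomes.*

*(i) If $K$ is fixed and $W_{g_f}$ and $W_{g_{f'}}$ are each asymptotically normal, then $(W_{g_1},\dots,W_{g_F})$ is jointly asymptotically normal.*

*(ii) For arbitrary $K=K_n$, if $W_{g_+}$ and $W_{g_-}$ are each asymptotically normal, then any fixed number of the $W_{g_1},\dots,W_{g_F}$ are jointly asymptotically normal. In particular, joint normality of the one pair $(W_{g_f},W_{g_{f'}})$ suffices.*

*(iii) If $K$ is fixed and all $e_{[m]q}\ge\epsilon$, then the hypothesis and the conclusion of (i) are both equivalent to $\max_{i,q}|x_{iq}|\to0$.*

The reason two effects suffice is as follows. An influential unit contributes a discrete, nearly independent term to $\hat\tau_f$, and Cramér's theorem forces that term to be nearly constant. So $g_{f,q}x_{iq}$ must be nearly constant in $q$. This can hold for two different generating vectors only if $x_{iq}$ is nearly zero.

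## 4 Covariate adjustment

Let $X_i$ be a vector of baseline covariates, and fix adjusted vectors $\beta_{[m]}(q)$. The corresponding adjusted estimator is the unadjusted estimator for the outcomes
$$Y_i(q)-(X_i-\bar X_{[m]})^{\mathrm T}\beta_{[m]}(q).$$
Theorem 2 places no conditions on the outcomes, so it applies with $v_n$ computed from these residuals. This covers LRY's estimators $\hat\tau_{\rm adj}$, $\hat\tau_{\rm cond}$ and $\hat\tau_{\rm inter}$ when their coefficients are set to the population values.

With estimated coefficients, LRY's theory uses their Condition 2(b), which for a scalar outcome is
$$\max_{m,q}\max_{i\in[m]}\{Y_i(q)-\bar Y_{[m]}(q)\}^2/n\to0.\tag{7}$$

**Corollary 3.** *Fix $K\ge2$ and $f\ne f'$. Suppose that the propensity scores are bounded away from zero and the block variances are uniformly bounded, as in LRY's Conditions 1 and 2(a). Then (7) holds if and only if $\sqrt n(\hat\tau_f-\tau_f)$ and $\sqrt n(\hat\tau_{f'}-\tau_{f'})$ are each asymptotically normal. The same holds with any covariate in place of the outcome.*

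Hence (7) cannot be weakened in LRY's joint CLT for the unadjusted estimator. In their Theorems 3–7, it can be replaced by marginal normality of two unadjusted effects for the outcome and for each covariate used.

## 5 Examples and lower bounds

### 5.1 One effect is not enough

Take one balanced block, fix $K\ge2$, and let
$$Y_i(q)=(-1)^i+\sqrt n\,g_{f,q}I(i=1).$$
The second term contributes no error to $\hat\tau_f$, so $\sqrt n(\hat\tau_f-\tau_f)$ tends to $N(0,4)$. For any other effect $f'$, it adds $2g_{f,Z_1}g_{f',Z_1}$ to the scaled error. Conditioning on $Z_1$ shows that the limit is the equal mixture of $N(-2,4)$ and $N(2,4)$. So exactly one of the $F$ estimators is asymptotically normal.

### 5.2 Many factors

Take one balanced block and let $K\to\infty$. Set $Y_1(q)=\gamma_q$ and all other potential outcomes to zero. Then
$$\frac n2(\hat\tau_f-\tau_f)=g_{f,Z_1}\gamma_{Z_1}-\frac1Q\sum_qg_{f,q}\gamma_q.$$

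Choose the $\gamma_q$ as a realization of independent standard normal variables. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the realization can be chosen so that the empirical distribution of $(g_{f,q}\gamma_q)_q$ tends to $N(0,1)$ uniformly in $f$, and $Q^{-1}\sum_q\gamma_q^2\to1$. Then $\sigma\sim2/n$ and $\max_fw(W_{g_f})\to0$.

For any pair of effects, however, $W_{g_+}$ and $W_{g_-}$ each have an atom of mass at least $1/2$, and their variances sum to $1+o(1)$. Thus every margin is asymptotically normal and no pair is jointly so. The last requirement in Theorem 2(b) cannot be dropped.

### 5.3 Unequal propensity scores

Let $\delta_{\max}$ be the largest value of $w(W_b)$ over all factorial effects and all conditional effects. Let $b^*=(1,-1/F,\dots,-1/F)$, which compares the first treatment with the average of the others. Since $b^*=F^{-1}\sum_fg_{f,1}g_f$, this contrast is a linear combination of the factorial effects.

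**Theorem 3.** *Fix $K\ge2$. All experiments below satisfy Condition B with $\epsilon=1/4$ for every pair of effects, and have $s(W_{b^*})^2\ge1/(2Q)$.*

*(a) There is $c>0$, depending only on $K$, such that for every sufficiently small $\delta$ some experiment has all block sizes at least $1/\delta$ and*
$$\delta_{\max}\le\delta,\qquad d(W_{b^*})\ge\frac{c}{\sqrt{\log(1/\delta)}}.$$

*(b) For every $\alpha>0$ there is a sequence of experiments, with all propensity scores in $[1/(7Q),1/2]$, for which $\delta_{\max}\to0$ and $d(W_{b^*})/\delta_{\max}^{\alpha}\to\infty$.*

Part (a) matches Theorem 2 with $N_0=1$ and $N_1=1/\delta$. In this class of designs, the worst-case joint error therefore has exact order $\{\log(1/\delta)\}^{-1/2}$, whether two margins or all of them are known to be accurate. Part (b) shows that bounding the propensity scores away from zero does not give a polynomial rate.

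## 6 Discussion

For fixed $K$ and under Condition B, the joint CLT in a randomized block factorial experiment is equivalent to two scalar CLTs. The equivalence is quantitatively weak. A simulation showing nearly normal margins may therefore say little about the accuracy of the joint approximation.

We have not determined whether the iterated logarithm in (3) is needed for intermediate block sizes. The exact order is also open when all blocks have bounded size, or when the propensity scores are bounded away from zero. Our finite-sample bounds concern estimators scaled by population quantities, and do not cover studentization or estimated adjustment coefficients.

## Supplementary Material

### S1 Preliminaries

Give block $m$ a set of $n_{[m]}$ *slots*, of which $n_{[m]q}$ carry label $q$. Randomization matches units to slots uniformly within each block.

An *array* $x=(x_{ij})$ is indexed by units and slots of the same block, and satisfies $\sum_ix_{ij}=0$ for each slot $j$. Scores $x_{iq}$ that sum to zero within blocks define an array through the labels. For a slot $j$ in block $m$, put
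$$c_j(x)=n_{[m]}^{-1}\sum_ix_{ij}^2,\qquad \|x\|_m^2=\sum_{j\text{ in block }m}c_j(x),\qquad\|x\|^2=\sum_m\|x\|_m^2.$$
Let $W_m(x)$ be the sum of the matched entries in block $m$, and let $W(x)=\sum_mW_m(x)$.

Subtracting the row means $\bar x_i$ leaves $W_m(x)$ unchanged. Hoeffding's (1951) variance formula and the Cauchy–Schwarz inequality give
$$\operatorname{var}W_m(x)=\frac{\sum_{i,j}(x_{ij}-\bar x_i)^2}{n_{[m]}-1}\le2\|x\|_m^2,\qquad|W_m(x)|\le n_{[m]}\,s\{W_m(x)\}.\tag{8}$$
If each row vanishes on at least a fraction $\epsilon$ of the slots, then Cauchy–Schwarz also gives
$$\operatorname{var}W_m(x)\ge\epsilon\|x\|_m^2.\tag{9}$$

Let $\psi(u)=|u|^3/(1+|u|)$. This function is convex, and
$$\tfrac12\min(u^2,|u|^3)\le\psi(u)\le\min(u^2,|u|^3),\qquad\psi(u+v)\le4\psi(u)+4\psi(v).\tag{10}$$

Let $U$ be centered with $s=s(U)\le1$. For all real $t$,
$$\big|e^{s^2t^2/2}Ee^{\mathrm itU}-1\big|\le\exp\{8(t^2+|t|^3)E\psi(U)\}-1.\tag{11}$$
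To see this, note that $s^4\le E\psi(U)\,E(|U|+U^2)$, so $s^3\le2E\psi(U)$. Put $v=(t^2+|t|^3)E\psi(U)$. Taylor expansion gives $|Ee^{\mathrm itU}-e^{-s^2t^2/2}|\le4v$, and $s^2t^2\le1+2v$. Finally, $4ve^{1/2+v}\le e^{8v}-1$.

If $w_1(U)$ is the first-order Wasserstein distance from $N(0,s^2)$, then
$$w(U)\le2w_1(U)^{1/4}.\tag{12}$$
Indeed, couple $U$ optimally with $G\sim N(0,s^2)$ and put $D=U-G$. Equality of the variances gives
$$ED^2=-2E(GD)\le2\|G\|_4\|D\|_1^{1/2}\|D\|_2^{1/2}\le4\|D\|_1^{1/2}.$$

### S2 Nearly normal independent sums

The next lemma follows Sapogov's method of truncating and then showing that generating functions have no zeros. The stopping argument, in the manner of Hoffmann-Jørgensen (1974), makes it uniform in the number of summands.

**Lemma 1.** *Let $S=\sum_jU_j$ be a finite sum of independent centered variables, with $s(S)\le1$ and $w(S)\le\delta$. Suppose that $\delta$ is below a sufficiently small absolute constant. Put $\ell=\sqrt{\log(1/\delta)}$ and $T=\ell/200$, and let $U_j^*$ be $U_jI(|U_j|\le\ell)$ minus its mean. Then:*

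*(a) $\sum_jE(U_j-U_j^*)^2\le\delta^{1/10}$.*

*(b) Each $Ee^{zU_j^*}$ has no zeros in $|z|\le T$. There are $A_j\ge0$ with $\sum_jA_j\le2T^2$ such that the cumulants satisfy $|\kappa_k(U_j^*)|\le2\,k!\,A_jT^{-k}$ for all $k\ge1$.*

*(c) The sum of $E\psi(U_j)$, over those $U_j$ with an atom of mass at least $\epsilon$, is at most $C_\epsilon/T$.*

*(d) If $|U_j|\le\lambda s(U_j)$ with $\lambda\le\ell$, then $s(U_j)\le8\lambda/T$.*

*Proof.* Couple $S$ with $G\sim N(0,s^2)$, where $s=s(S)$, so that $\|S-G\|_2\le\delta$.

(a) The event $\mathcal F_j=\{|S-U_j|\le2,\ \max_{k\ne j}|U_k|\le\ell\}$ is independent of $U_j$, and has probability at least $1/2$ by Chebyshev's inequality. The events $\mathcal F_j\cap\{|U_j|>\ell\}$ are disjoint. On the $j$th of them, $|S|\ge|U_j|/2$ and $|S|>\ell-2$. Hence
$$\sum_jE(U_j^2;|U_j|>\ell)\le8E(S^2;|S|>\ell-2)\le32\delta^2+32E(G^2;|G|>\ell/2-1)\le\delta^{1/10}.$$

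(b) Put $S^*=\sum_jU_j^*$, so that $\|S^*-G\|_2\le2\delta^{1/20}$. Start partial sums of the $U_j^*$ at any fixed index, and stop when they first exceed $\ell$. Given the stopping index, the summands not used have sum at least $-2$ with probability at least $3/4$. The probability of stopping is therefore at most
$$\tfrac43P(S^*>\ell-2)\le e^{-\ell^2/12}.$$
Since $|U_j^*|\le2\ell$, restarting after each stop gives $P(S^*>3r\ell)\le e^{-r\ell^2/12}$ for integers $r\ge1$. The same holds for $-S^*$. Summing over $r$ gives $Ee^{uS^*}\le2e^{3\ell|u|}$ for real $|u|\le\ell/72$.

For complex $|z|\le T$, Cauchy–Schwarz now yields
$$|Ee^{zS^*}-e^{s^2z^2/2}|\le2T\delta^{1/20}\big(\sqrt2e^{3\ell T}+e^{T^2}\big)\le\tfrac12e^{-T^2/2}.$$
So the product of the functions $\phi_j(z)=Ee^{zU_j^*}$ has no zeros in this disc, and neither does any factor.

Set $A_j=\log\phi_j(T)+\log\phi_j(-T)$. Both terms are nonnegative by Jensen's inequality, and $\sum_jA_j\le T^2+2\log(3/2)\le2T^2$. On the disc, $\operatorname{Re}\log\phi_j\le A_j$, and $\log\phi_j(0)=0$. Carathéodory's inequality bounds the $k$th Taylor coefficient of $\log\phi_j$ by $2A_jT^{-k}$.

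(c) Let $a=Ts(U_j^*)$, so that $a^2\le4A_j$. We claim that $a^4\le C_\epsilon A_j$. Otherwise there is a sequence of such variables with $a^4/A_j\to\infty$, and hence $a\to\infty$. Odd cumulants do not affect the modulus of a characteristic function. By (b), the characteristic function $\chi$ of $TU_j^*/a$ therefore satisfies, for each fixed $t$,
$$\big|\log|\chi(t)|+t^2/2\big|\le2A_j\sum_{k\ge4}(|t|/a)^k\to0.$$
The difference of two independent copies then tends to $N(0,2)$. But it has mass at least $\epsilon^2$ at zero, a contradiction.

It follows that $E(TU_j^*)^4\le48A_j+3a^4\le C_\epsilon A_j$. Summing over the variables with such an atom and applying Cauchy–Schwarz gives $\sum_jE|U_j^*|^3\le C_\epsilon/T$. Part (a) and (10) complete the proof.

(d) Here $U_j^*=U_j$ and $A_j\le2T\lambda s(U_j)$. Combine this with $s(U_j)^2\le4A_j/T^2$. ∎

### S3 Removing the dependence in large blocks

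Assume Condition A and put $\theta=N_1^{-1/3}$. Let $\|x\|\le1$. Let $H$ be a set of at most $1/\theta$ slots in large blocks that contains every such slot with $c_j(x)>\theta$. Put $x^\circ_{ij}=x_{ij}I(j\notin H)$.

For a unit $i$ in a large block, let $\xi_i(x)$ be $x_{ij}^\circ$ evaluated at a uniform slot $j$ of its block, minus its mean. For $j\in H$, let $\zeta_j(x)$ be $x_{ij}$ evaluated at a uniform unit $i$ of its block. With all these draws independent, define
$$\widetilde W(x)=\sum_{m\text{ small}}W_m(x)+\sum_i\xi_i(x)+\sum_{j\in H}\zeta_j(x).\tag{13}$$

**Lemma 2.** *For an absolute constant $C$ and every smooth $\varphi$,*
$$|E\varphi\{W(x)\}-E\varphi\{\widetilde W(x)\}|\le CN_1^{-1/6}\max_{1\le k\le3}\|\varphi^{(k)}\|_\infty,$$
$$|\operatorname{var}W(x)-\operatorname{var}\widetilde W(x)|\le CN_1^{-1/3}.$$

Comparison with an independent sum goes back to Hájek (1961). Identity (14) below is an analogue of the permanent identities of Roos (2016), and the transposition coupling is of the kind used by Bolthausen (1984).

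*Proof.* **Step 1: the slots in $H$.** For $j\in H$, exchange its occupant with that of a uniform slot of the same block. The new matching is uniform and independent of the original occupant of $j$. The sum over slots other than $j$ changes by a difference of two entries, each with second moment at most $1/N_1$. Replacing the term of slot $j$ by an independent $\zeta_j(x)$ thus costs at most $2N_1^{-1/2}\|\varphi'\|_\infty$. Set that column to zero and repeat. The total cost is at most $2N_1^{-1/6}\|\varphi'\|_\infty$.

**Step 2: interpolation.** In the large blocks, let $a$ be $x^\circ$ minus its row means. Its rows and columns sum to zero, and $r_j=c_j(a)^{1/2}$ satisfies $r_j\le2\sqrt\theta$ and $\sum_jr_j^2\le1$. We treat one block at a time, absorbing the other independent terms into $\varphi$. Let $N$ be the block size.

Let $\omega_i$ be the slot of unit $i$. Independently for each $i$, use the entry $a_{i\omega_i}$ with probability $\lambda$, and otherwise use the entry of row $i$ at an independent uniform slot. Call the sum $S_\lambda$, and put $\Psi(\lambda)=E\varphi(S_\lambda)$. We must bound $\Psi(1)-\Psi(0)$.

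The derivative $\Psi'(\lambda)$ is the sum over $i$ of the expected change from switching unit $i$ from its independent slot to $\omega_i$. Represent that independent slot as $\omega_k$, with $k$ uniform. The term $k=i$ vanishes. If unit $k$ uses its own independent slot, the term vanishes by exchanging $\omega_i$ and $\omega_k$. Symmetrizing the remaining terms under the same exchange gives
$$\Psi'(\lambda)=-\frac{\lambda(N-1)}2E\Big[\Delta_i\Delta_k\int_0^1\!\!\int_0^1\varphi''(R+a_{iv}+a_{kv}+t_1\Delta_i+t_2\Delta_k)\,dt_1dt_2\Big].\tag{14}$$
Here $(i,k)$ is a uniform pair of distinct units, $u=\omega_i$, $v=\omega_k$ and $\Delta_l=a_{lu}-a_{lv}$. The variable $R$ is $S_\lambda$ without the terms of units $i$ and $k$.

**Step 3: coupling.** Take a uniform matching $\omega'$ independent of $(i,k,u,v)$. Generate $\omega$ from it by two successive transpositions that move $i$ to $u$ and $k$ to $v$. This gives the correct conditional law. Let $S'$ be $S_\lambda$ computed from $\omega'$, with the other random choices unchanged. Then $S'$ is independent of $(i,k,u,v)$.

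Apart from $i$ and $k$, only the former occupants of $u$ and $v$ can move, and they move into $\{\omega_i',\omega_k'\}$. This gives four possible new entries, each falling at any given position with probability at most $1/\{N(N-1)\}$. Put $\mu_l=N^{-1}\sum_j|a_{lj}|$ and $\bar r=N^{-1}\sum_jr_j$. Then
$$E(|S'-R|\mid i,k,u,v)\le\mu_i+\mu_k+r_u+r_v+8\bar r.$$
The argument of $\varphi''$ in (14) differs from $R$ by at most $|a_{iu}|+|a_{iv}|+|a_{ku}|+|a_{kv}|$.

Now replace that argument by $S'$. To bound the error, average over independent uniform $i$ and $k$, at the cost of a factor $N/(N-1)$. The root mean squares of $\Delta_l$ and $\mu_l$ over $l$ are at most $r_u+r_v$ and $\bar r$. By the Cauchy–Schwarz and Hölder inequalities, the error in (14) is at most
$$\frac N2\|\varphi'''\|_\infty E\big[(r_u+r_v)^2\{3(r_u+r_v)+10\bar r\}\big]\le32\|\varphi'''\|_\infty\sum_jr_j^3.$$

Because $a$ is doubly centered, $E(\Delta_i\Delta_k)=-2\sum_jr_j^2/(N-1)^2$. The term containing $\varphi''(S')$ is thus at most $\|\varphi''\|_\infty\sum_jr_j^2/(N-1)$ in absolute value. Integrate over $\lambda$ and sum over blocks. Since $\sum_jr_j^3\le2N_1^{-1/6}$, the first assertion follows.

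**Step 4: variances.** By (8), the large blocks contribute $\sum_jc_j(x)-\sum_i\bar x_i^2+O(1/N_1)$ to $\operatorname{var}W(x)$. They contribute $\sum_jc_j(x)-\sum_i(\bar x_i^\circ)^2$ to $\operatorname{var}\widetilde W(x)$. The second assertion follows from
$$\sum_i(\bar x_i-\bar x_i^\circ)^2\le|H|/N_1\le N_1^{-2/3}.\qquad∎$$

### S4 Transferring normality between arrays

Let $x^{(1)},\dots,x^{(J)},y$ be arrays whose squared norms sum to at most $1/2$. Let $H$ consist of the slots in large blocks at which at least one of these arrays has $c_j>\theta$. Then $|H|\le1/\theta$.

Constants below depend only on $J$ and $\epsilon$. Call an array $z$ *regular* if, for such a constant $C$,
$$\max_{m\text{ small}}s\{W_m(z)\}\le\frac{CN_0}{\sqrt{\log(1/\delta)}},\qquad\sum_iE\psi\{\xi_i(z)\}\le C\rho.\tag{15}$$
By linearity and (10), a linear combination of at most $J$ regular arrays with bounded coefficients is regular.

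**Lemma 3.** *Suppose that $\rho$ is sufficiently small and $w\{W(x^{(k)})\}\le\delta$ for each $k$. Suppose that each row of each $x^{(k)}$ takes some value on at least a fraction $\epsilon$ of its slots. Then:*

*(a) Each $x^{(k)}$ is regular.*

*(b) Suppose that $y$ is regular and that, for each $j\in H$, column $j$ of $y$ is column $j$ of some $x^{(k)}$ multiplied by a number $b_j\in[-1,1]$. Then $s\{W(y)\}^3d\{W(y)\}\le C\rho$.*

*Proof.* (a) Apply Lemma 1 to the independent block sums $W_m(x^{(k)})$. Smallness of $\rho$ gives $N_0\le\sqrt{\log(1/\delta)}$. Lemma 1(d) and (8) then give the first part of (15).

Put $\eta=\max(\delta,1/N_1)$. Smooth a 1-Lipschitz function with a normal kernel of standard deviation $N_1^{-1/18}$ and apply Lemma 2. This shows that $w_1\{\widetilde W(x^{(k)})\}\le C\eta^{1/18}$. By (12), $w\{\widetilde W(x^{(k)})\}\le\eta^{1/80}$.

Apply Lemma 1 to (13), with $\eta^{1/80}$ in place of $\delta$. The resulting radius $T$ has order $\sqrt{\log(1/\eta)}$, so $1/T\le C\rho$. Each $\xi_i(x^{(k)})$ has an atom of mass at least $\epsilon/2$. Lemma 1(c) gives the second part of (15).

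(b) In $\widetilde W(y)$, replace each $\zeta_j(y)=b_j\zeta_j(x^{(k)})$ by $b_j\zeta_j(x^{(k)})^*$, using the truncation from part (a). Call the result $S^*$, and put $s=s\{W(y)\}\le1$ and $s_*=s(S^*)$. By Lemma 1(a) and Lemma 2, for an absolute $c>0$,
$$|s^2-s_*^2|\le C\eta^c,\qquad|Ee^{\mathrm itW(y)}-Ee^{\mathrm itS^*}|\le C\eta^c(|t|+|t|^3).\tag{16}$$

For $|t|\le T/2$, every summand $U$ of $S^*$ satisfies
$$\big|e^{s(U)^2t^2/2}Ee^{\mathrm itU}-1\big|\le e^{\gamma_U(t^2+|t|^3)}-1.$$
For small blocks and for the $\xi_i(y)$, take $\gamma_U=8E\psi(U)$ by (11). These numbers sum to at most $C\rho$, by (8) and (15). For slots in $H$, take $\gamma_U=4A_j/T^3$ by Lemma 1(b). These sum to at most $8J/T$. Multiplying over the summands gives
$$\big|e^{s_*^2t^2/2}Ee^{\mathrm itS^*}-1\big|\le e^{\Gamma(t^2+|t|^3)}-1,$$
where $\Gamma=C\rho$ is chosen to be at least $\max(1/T,|s^2-s_*^2|)$.

If $s^3<16\Gamma$, the assertion is trivial. Otherwise $s^2\ge16\Gamma$ and $s_*^2\ge s^2/2$. For $|t|\le t_0=s^2/(16\Gamma)\le T/2$, we then have
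$$|Ee^{\mathrm itW(y)}-e^{-s^2t^2/2}|\le\Gamma(t^2+|t|^3)e^{-s^2t^2/8}+C\eta^c(|t|+|t|^3).$$
Esseen's smoothing inequality (Feller, 1971, Section XVI.3) gives
$$d\{W(y)\}\le C\int_{-t_0}^{t_0}\frac{|Ee^{\mathrm itW(y)}-e^{-s^2t^2/2}|}{|t|}\,dt+\frac C{st_0}\le\frac{C\Gamma}{s^3}+C\eta^cT^3\le\frac{C\rho}{s^3}.\qquad∎$$

### S5 Proofs of the upper bounds

The bounds are trivial unless $\rho$ is small. In each application the arrays have bounded norms, so dividing them by a common constant gives the normalization of Section S4.

*Proof of Theorem 1.* A coordinate belonging to treatment $q$ has the form $U_k=\sum_iu_iI(Z_i=q)$, with the $u_i$ centered within blocks.

In case (a), represent it by $x^{(k)}_{iq'}=u_i\{I(q'=q)-e_{[m]q}\}$. This array has norm at most one by (8), and each row takes at most two values. Each column is repeated $n_{[m]q'}$ times, so every normalized array in use has $c_j\le1/N_1\le\theta$ in the large blocks. Hence $H$ is empty. Apply Lemma 3 with $\epsilon=1/2$ and $y=\sum_kt_kx^{(k)}$.

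In case (b), use $x^{(q)}_{iq'}=u_iI(q'=q)$. Each row vanishes on at least a fraction $\epsilon$ of the slots, and $\|x^{(q)}\|^2\le1/\epsilon$ by (9). A column of $y=\sum_qt_qx^{(q)}$ with label $q$ is $t_q$ times that column of $x^{(q)}$. Lemma 3 again applies. ∎

*Proof of Corollary 1.* Assume (ii), and choose $\delta\to0$ with $\max_kw(U_k)\le\delta$. Let $N_0=\{\log(1/\delta)\}^{1/8}$. Let $N_1$ be the smallest treatment count in blocks larger than $N_0$, or infinity if there are none. By (ii), $N_1\to\infty$. So $\rho\to0$, and Theorem 1(a) gives (i).

If (ii) fails, pass to a subsequence with $n_{[m]q}=r$ fixed and $n_{[m]}\to\infty$. Set all outcomes to zero except two coordinates of $R_i(q)$ in that block. Choose their empirical law to converge, with its second moments, to that of $(G,\varepsilon G)$. Here $G$ is standard normal and $\varepsilon$ is an independent fair sign.

The sample sum tends to a sum of $r$ independent copies of this pair. Its margins are normal. The difference of its coordinates is nondegenerate and has an atom of mass $2^{-r}$, so the limit is not jointly normal. ∎

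*Proof of Theorem 2.* With $x$ as in (1), we have $\|x\|\le1$. Put $y_{iq}=b_qx_{iq}$ and $x^\pm_{iq}=g_{\pm,q}x_{iq}$. The arrays $x^+$ and $x^-$ are supported on complementary sets of treatments, and $|x_{iq}|=|x^+_{iq}|+|x^-_{iq}|$. By Condition B, each of their rows vanishes on at least a fraction $\epsilon$ of the slots.

In case (a), apply Lemma 3(a) to $x^+$ and $x^-$. In case (b), apply it to $(g_{f,q}x_{iq})$ and $(g_{f',q}x_{iq})$, whose rows are constant on the slots of the largest treatment group. Then take half their sum and half their difference. In both cases $x^+$ and $x^-$ are regular.

We next show that $y$ is regular. By (8) and (9),
$$\operatorname{var}W_m(y)\le2\|x\|_m^2\le\frac2\epsilon\{\operatorname{var}W_m(x^+)+\operatorname{var}W_m(x^-)\}.\tag{17}$$
This gives the first part of (15).

For a unit $i$ in a large block, let $\nu_i^\pm$ be the mean removed in defining $\xi_i(x^\pm)$. That variable equals $-\nu_i^\pm$ with probability at least $\epsilon$, so $\epsilon\psi(\nu_i^\pm)\le E\psi\{\xi_i(x^\pm)\}$. With $j$ a uniform slot in the block of $i$, (10) gives
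$$\sum_iE\psi(x^\circ_{ij})\le4(1+\epsilon^{-1})\sum_i\big[E\psi\{\xi_i(x^+)\}+E\psi\{\xi_i(x^-)\}\big]\le C\rho.\tag{18}$$
Since $|y_{ij}|\le|x_{ij}|$, Jensen's inequality and (10) give $E\psi\{\xi_i(y)\}\le8E\psi(x^\circ_{ij})$. Thus $y$ is regular.

Each column of $y$ is $\pm b_q$ times the same column of one of the two starting arrays. Lemma 3(b) proves (4).

Suppose now that all $e_{[m]q}\ge\epsilon$. In large blocks, $c_j\le1/(\epsilon N_1)\le\theta$, so $H$ is empty. Also $\sum_{i,q}x_{iq}^2\le1/\epsilon$. Hence (18) bounds the contribution of the large blocks to (5). In small blocks, (17) gives $|x_{iq}|\le\epsilon^{-1/2}\|x\|_m\le C\rho$, which bounds the remaining contribution. ∎

*Proof of Corollaries 2 and 3.* Parts (i) and (ii) of Corollary 2 follow from (3) and (4), because a fixed linear combination of boundedly many effects has bounded weights. For (iii), inequality (5) gives necessity of $\max|x_{iq}|\to0$. Sufficiency follows from (6), since $\sum_iE|x_{iZ_i}|^3\le\max|x_{iq}|$.

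For Corollary 3, take $\sigma^2=C/n\ge v_n$. Then $\max|x_{iq}|\to0$ is exactly (7). ∎

### S6 Proof of Theorem 3

**Step 1: building the experiment.** Let $B=\sum_ka_kB_k$, where the $B_k$ are independent Bernoulli$(p_k)$ variables, $a_k>0$ and $0<p_k\le1/2$. Assume that $B$ has finite variance. Put $\Xi=B-EB+G$, with an independent $G\sim N(0,1/2)$.

We construct experiments in which the errors $\hat Y(q)-\bar Y(q)$ are independent, with a common law arbitrarily close to that of $\Xi$ in quadratic Wasserstein distance. First truncate the series and approximate the $p_k$ by rationals. Then form two kinds of block:

- For each $(q,k)$, form a block in which treatment $q$ has propensity score $p_k$. One unit has $Y_i(q)=na_kp_k$, and all other potential outcomes are zero. This block contributes exactly $a_kB_k$ to $\hat Y(q)$.
- For each $q$, form a block in which treatment $q$ has propensity score $1/2$. Its outcomes under $q$ take two opposite values equally often, scaled to contribute variance $1/2$, and its other outcomes are zero. Its contribution tends to $G$ as its size grows.

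In each block the remaining treatments share the remaining units equally. All blocks can be as large as desired. Any $Q/2$ treatments receive between $1/4$ and $3/4$ of each block, so Condition B holds.

In these blocks the Neyman bound lies between one and two times the true variance. Hence, up to an arbitrarily small approximation error,
$$W_b=\frac1{\sigma'}\sum_qb_q\Xi_q,\qquad Q\operatorname{var}\Xi\le\sigma'^2\le2Q\operatorname{var}\Xi,$$
with independent copies $\Xi_q$. The same comparison gives $s(W_{b^*})^2\ge1/(2Q)$. Both $w$ and $d$ converge under the approximation, because the limiting laws are continuous.

Each factorial or conditional effect has equally many weights $+1$ and $-1$. It is therefore a sum of independent copies of $(\Xi_1-\Xi_2)/\sigma'$, and
$$\delta_{\max}\le Cw(\Xi_1-\Xi_2).\tag{19}$$

**Step 2: skewness gives a lower bound.** Suppose that, as $h\to0$,
$$\max_ka_k\le Ch,\qquad\sum_ka_k^2p_k\le C,\qquad\kappa_3(B)\ge ch.\tag{20}$$
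Let $U=\sum_qb_q^*\Xi_q$. Then $\kappa_3(U)=(1-F^{-2})\kappa_3(B)$ is positive and of order $h$. Uniformly for $|t|\le1$,
$$\log Ee^{\mathrm itU}=-s(U)^2t^2/2-\mathrm i\kappa_3(U)t^3/6+O(h^2).$$
It follows that $E\sin(tU)\le-c'h$ for $t\in[1/2,1]$.

Fix a smooth probability density $\omega$ supported in that interval, and put $\chi(u)=\int\sin(tu)\omega(t)\,dt$. This function is odd and has an integrable derivative. Integration by parts gives $c'h\le|E\chi(U)|\le\|\chi'\|_1d(U)$. Therefore
$$d(W_{b^*})\ge c''h.\tag{21}$$

**Step 3: part (a).** Take $a_k=h$ and $p_k=\{1+e^{(k+1/2)h^2}\}^{-1}$ for $k\ge0$. Riemann sums give $h^2\sum_kp_k\to\log2$ and $\kappa_3(B)/h\to1/4$, so (20) holds.

With $r=e^{-h^2/2}$, Jacobi's triple product identity states that
$$\prod_{k\ge0}(1+r^{2k+1}z)(1+r^{2k+1}z^{-1})=\prod_{k\ge1}(1-r^{2k})^{-1}\sum_{j\in\mathbb Z}r^{j^2}z^j.$$
So the difference of two independent copies of $B$ has mass proportional to $e^{-(hj)^2/2}$ at $hj$. This representation of the discrete normal law appears in Kemp (1997).

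The density of $\Xi_1-\Xi_2$ at $u$ is then proportional to $e^{-u^2/4}\sum_je^{-(hj-u/2)^2}$. By Poisson summation, its ratio to the $N(0,2)$ density is $1+O(e^{-\pi^2/h^2})$, uniformly in $u$. A maximal coupling gives
$$w(\Xi_1-\Xi_2)\le Ce^{-\pi^2/(2h^2)}.$$
Take $h=\{\log(1/\delta)\}^{-1/2}$. Then (19) and (21) prove (a).

**Step 4: part (b).** Let $\lambda=\log\{p/(1-p)\}$. For even $j\ge4$, the $j$th Bernoulli cumulant is
$$\kappa_j(p)=\frac{d^j}{d\lambda^j}\log(1+e^\lambda)=-(j-1)!\sum_{k\in\mathbb Z}\{\lambda+\mathrm i\pi(2k+1)\}^{-j}.$$
At $\lambda=0$, all terms have the same sign. At $\lambda=-\pi\tan(\pi/j)\in[-\pi,0)$, the two terms with $k=0,-1$ are real and have the opposite sign. They dominate the others, because
$$\sum_{k\ge1}\Big\{\frac{2}{1+(2k+1)^2}\Big\}^2<1.$$
Since $1/(1+e^\pi)>1/25$, each such $\kappa_j(p)$ takes both signs at rational $p\in(1/25,1/2)$.

Fix an integer $r\ge2$. Consider the rational vectors
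$$v(a,p)=\big(a^j\kappa_j(p)\big)_{j=4,6,\dots,2r},\qquad a>0,\quad p\in(1/25,1/2),$$
with $a$ and $p$ rational. Any nonzero linear functional takes both signs on these vectors, as one sees by letting $a\to0$ and examining its lowest-order nonzero coefficient. Their convex cone is therefore all of $\mathbb R^{r-1}$.

In particular, $-v(1,1/4)$ is a nonnegative combination of linearly independent vectors of this family, and the coefficients are rational. Clearing denominators gives a finite sum $B^0$ of independent scaled Bernoulli variables whose cumulants of orders $4,6,\dots,2r$ vanish. Its third cumulant is positive, because every $p<1/2$.

For integer $h^{-2}$, let $B$ be $h$ times the sum of $h^{-2}$ independent copies of $B^0$. Then (20) holds, and all propensity scores in Step 1 lie in $[1/(7Q),1/2]$.

The difference of two copies of $B^0$ has normal moments through order $2r+1$. Replace these differences one at a time by normal variables of the same variance. The normal component of $\Xi_1-\Xi_2$ smooths every 1-Lipschitz test function, so Taylor expansion gives
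$$w_1(\Xi_1-\Xi_2)\le Ch^{-2}h^{2r+2}=Ch^{2r}.$$
After rescaling, (12) and (19) give $\delta_{\max}\le Ch^{r/2}$, whereas (21) gives $d(W_{b^*})\ge ch$. Taking $r>2/\alpha$ proves (b). ∎
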